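# Universality of Generalized Projections and Rigidity of ϕ-Nonexpansiveness in Banach Spaces with Bicontinuous Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space whose duality mapping is a homeomorphism onto $E^*$, for instance a uniformly smooth and strictly convex space with the Kadec-Klee property. We prove that if $E$ is infinite dimensional and is not a Hilbert space, then every continuous self-mapping of $E$ can be approximated, uniformly on any compact set, by a finite product of generalized projections onto hyperplanes with a common point. In every dimension, we obtain two characterizations of Hilbert spaces among these spaces. They are the only ones with a lower semicontinuous function of two points, nonconstant off the diagonal, that no generalized projection increases. They are also the only ones in which cyclic generalized projections onto finitely many compact convex sets always converge to a cycle.

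## 1. Introduction

All spaces in this paper are real and nonzero, and a Hilbert space is one whose given norm comes from an inner product. Let $E$ be a smooth, strictly convex and reflexive Banach space with normalized duality mapping $J:E\to E^*$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$
For a nonempty closed convex set $C$, Alber's generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$ [1].

A mapping $T$ is $\phi$-nonexpansive if
$$\phi(Tx,Ty)\le\phi(x,y) \tag{1.2}$$
for all $x,y$ in its domain. It is quasi-$\phi$-nonexpansive if it has a fixed point and (1.2) holds whenever $x$ is a fixed point; see [2].

Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Takahashi and Zembayashi [3] studied the equilibrium problem for $f$ through its resolvent $T_r$, $r>0$. Here $T_rx$ is the point $z\in C$ such that
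$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$
The choice $f=0$ gives $\Pi_C$. The choice $f(z,y)=\langle y-z,Az\rangle$ gives the resolvent of the variational inequality for a continuous monotone mapping $A$.

In 2011, Wang and Zhou [4] considered the scheme
$$\begin{gathered}
y_n=J^{-1}\Big(\alpha_0Jx_n+\sum_{i=1}^N\alpha_iJU_ix_n\Big),\\
D_n=\{v\in C:\phi(v,y_k)\le\phi(v,x_k),\ k\le n\},\qquad x_{n+1}=\Pi_{D_n}x_1,
\end{gathered}\tag{1.4}$$
where the $U_i$ are resolvents or closed quasi-$\phi$-nonexpansive mappings with a common fixed point. They proved strong convergence in uniformly smooth and strictly convex spaces with the Kadec-Klee property. To show that the resolvents are closed, they assumed that $f(\cdot,y)$ is continuous. They dropped this assumption in Hilbert spaces [4, Corollary 3.4], where resolvents are nonexpansive.

This raises a basic question: what takes the place of nonexpansiveness in a Banach space? Its usefulness comes from the fact that it compares arbitrary points and passes to products and limits. In Banach spaces, convergence theorems for (1.4), and for products of Bregman projections [5, 6], compare the iterates with a common solution instead. Kohsaka and Takahashi [7] found a two-point inequality for resolvents,
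$$\phi(Tx,Ty)+\phi(Ty,Tx)\le\phi(Tx,y)+\phi(Ty,x), \tag{1.5}$$
and Kocourek, Takahashi and Yao [8] developed a fixed point theory covering both (1.2) and (1.5). However, (1.5) concerns a single resolvent. For metric projections, Phelps [9] showed that nonexpansiveness in the given norm characterizes Hilbert spaces in dimension at least three. A result of that type leaves open whether another metric, another Lyapunov functional, or an inequality involving more points could serve.

In this paper we show that no such replacement exists. Our standing assumption is:

**(S)** the norms of $E$ and $E^*$ are Fréchet differentiable away from the origin.

Equivalently, $J$ is a homeomorphism of $E$ onto $E^*$. Condition (S) implies that $E$ is reflexive and that $E$ and $E^*$ are strictly convex. It holds for the spaces in [4], in particular for $L^p$ with $1<p<\infty$, and for all smooth and strictly convex spaces of finite dimension; see [10]. For a non-Hilbert space satisfying (S), we prove the following.

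1. If $\dim E=\infty$, products of generalized projections onto hyperplanes approximate every continuous self-mapping on compact sets (Theorem 3.1). Theorem 3.3 is a finite-dimensional counterpart.
2. In any dimension, cyclic generalized projections onto suitable compact convex sets have periodic orbits of all periods (Theorem 3.4). Thus the limit cycle theorem of Gubin, Polyak and Raik [11] fails in every such space.
3. In any dimension, a lower semicontinuous function of two points that no generalized projection increases is constant off the diagonal (Corollary 3.5).

The proof takes place in $E^*$. Very distant hyperplanes produce translations and linear projections. Nearly parallel hyperplanes then produce small motions, whose speed is nonlinear unless $E$ is a Hilbert space. Generating all flows from one nonlinearity and affine changes of variable is an idea from control theory and neural network approximation [12–14]. Here the affine changes of variable must themselves be constructed from projections. For this we use a two-dimensional instance of pole placement from linear control.

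## 2. Preliminaries

From now on $E$ satisfies (S). We write $X=E^*$ and $h(u)=\frac12\|u\|^2$ for $u\in X$. The function $h$ is strictly convex, and its Fréchet derivative is the continuous mapping $J^{-1}$. The operator $w\mapsto\ell(w)c$ is denoted by $c\otimes\ell$.

For a Banach space $Z$, let $\mathcal C(Z)$ be the set of its continuous self-mappings. All spaces of continuous mappings carry the topology of uniform convergence on compact sets. Composition is separately continuous in this topology, so the closure of a semigroup in $\mathcal C(Z)$ is a semigroup.

**Lemma 2.1** (see [1]). *Let $C\subset E$ be closed and convex, and let $z\in C$. Then $z=\Pi_Cx$ if and only if $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2** (Šmulyan; see [15]). *If $u,v_n\in X$, $\limsup_n\|v_n\|\le\|u\|$ and $\langle J^{-1}u,v_n\rangle\to\|u\|^2$, then $v_n\to u$.*

**Lemma 2.3** (see [12]). *If $\theta:\mathbb R\to\mathbb R$ is continuous and is not a polynomial, then the functions $t\mapsto\theta(\lambda t+\mu)$, $\lambda,\mu\in\mathbb R$, span a dense subspace of $\mathcal C(\mathbb R)$.*

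For $a\in X\setminus\{0\}$ and $\gamma\in\mathbb R$, let $M(a,\gamma)=\{x\in E:\langle x,a\rangle=\gamma\}$. These are the hyperplanes of $E$. Define
$$s_{a,\gamma}(u)=\operatorname*{argmin}_{t\in\mathbb R}\{h(u+ta)-\gamma t\},\qquad \pi_{a,\gamma}(u)=u+s_{a,\gamma}(u)a. \tag{2.1}$$
Thus $s_{a,\gamma}(u)$ is the unique solution $t$ of $\langle J^{-1}(u+ta),a\rangle=\gamma$. Also put
$$x_a=\frac{J^{-1}a}{\|a\|^2},\qquad P_au=u-\langle x_a,u\rangle a,\qquad H_a=\{u\in X:\langle x_a,u\rangle=0\}. \tag{2.2}$$
Then $P_a$ is the linear projection onto $H_a$ along $a$, and it depends only on $\mathbb Ra$.

**Lemma 2.4.** *The following statements hold.*

(a) *$J\Pi_{M(a,\gamma)}J^{-1}=\pi_{a,\gamma}$.*

(b) *$s_{a,\gamma}(u)$ is jointly continuous in $(a,\gamma,u)$, and $|s_{a,\gamma}(u)|\le2\|u\|/\|a\|+2|\gamma|/\|a\|^2$.*

(c) *For $t\in\mathbb R$ and $\lambda\ne0$, we have $\pi_{a,\gamma}(u+ta)=\pi_{a,\gamma}(u)$, $\pi_{\lambda a,\lambda\gamma}=\pi_{a,\gamma}$ and $\pi_{a,\lambda\gamma}(\lambda u)=\lambda\pi_{a,\gamma}(u)$.*

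(d) *If $\|a\|=1$, then $\pi_{a,t}(u)-ta\to P_au$ as $t\to\infty$, uniformly on bounded sets.*

*Proof.* The point $z=J^{-1}\pi_{a,\gamma}(Jx)$ lies in $M(a,\gamma)$, and $Jx-Jz\in\mathbb Ra$. So (a) follows from Lemma 2.1. With $s=s_{a,\gamma}(u)$, we have
$$\tfrac12(|s|\|a\|-\|u\|)^2-\gamma s\le h(u+sa)-\gamma s\le h(u).$$
This gives the bound in (b), and continuity follows from the bound and uniqueness of the minimizer. Part (c) is immediate from (2.1).

For (d), write $\pi_{a,t}(u)=w+ra$ with $w=P_au$. Then $t=\langle J^{-1}(w+ra),a\rangle$. The right side is increasing in $r$ and is at most $\|w\|+|r|$. Hence $r\ge t-\|w\|$ when $t>\|w\|$. Putting $v=a+w/r$, we get
$$t=r\langle J^{-1}v,a\rangle=r\|v\|^2-\langle J^{-1}v,w\rangle.$$
Since $\langle J^{-1}a,w\rangle=0$, we have $\|v\|^2=1+o(1/r)$ and $\langle J^{-1}v,w\rangle=o(1)$, uniformly for bounded $w$. Therefore $t-r\to0$. □

Let $\mathcal S$ be the closure in $\mathcal C(X)$ of the nonempty finite products of mappings $\pi_{a,\gamma}$, and let
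$$\mathcal T=\{F\in\mathcal C(X):SF\in\mathcal S\text{ for every }S\in\mathcal S\}. \tag{2.3}$$
This is a closed semigroup containing $\mathcal S$ and the identity $I$. To verify that $F\in\mathcal T$, it suffices to check that $\pi_{a,\gamma}F\in\mathcal S$ for all unit vectors $a$ and all $\gamma$. By Lemma 2.4(c), both $\mathcal S$ and $\mathcal T$ are invariant under conjugation by the dilations $u\mapsto\lambda u$, $\lambda\neq0$.

**Lemma 2.5.** *$\mathcal T$ contains all translations and all the projections $P_a$.*

*Proof.* Let $\|a\|=1$ and $c\in X$. Since $ta=t(a-c/t)+c$, Lemma 2.4 gives, uniformly on compact sets as $t\to\infty$,
$$\pi_{a-c/t,\gamma}\,\pi_{a,t}(u)=\pi_{a-c/t,\gamma}(P_au+c+o(1))\longrightarrow\pi_{a,\gamma}(P_au+c)=\pi_{a,\gamma}(u+c).$$
So translation by $c$ belongs to $\mathcal T$. Lemma 2.4(d) now shows that $P_a\in\mathcal T$. □

Fix a unit vector $a\in X$. Write $H=H_a$ and $s_\gamma=s_{a,\gamma}|_H$, and define
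$$\mathcal T_a=\{F\in\mathcal C(H):FP_a\in\mathcal T\}.$$
This closed semigroup contains the translations of $H$ and $P_aG|_H$ for every $G\in\mathcal T$. It is invariant under conjugation by dilations.

For $b\in H$, let $\xi_b\in H^*$ be the restriction of $x_{a+b}$ to $H$. Then $b\mapsto\xi_b$ is norm continuous and $\xi_0=0$. Since $P_{a+b}a=-P_{a+b}b$, the following mappings belong to $\mathcal T_a$:
$$L_b:=P_aP_{a+b}|_H=I-b\otimes\xi_b,\qquad w\mapsto P_aP_{a+b}\pi_{a,\gamma}(w)=L_b\big(w-s_\gamma(w)b\big). \tag{2.4}$$

Let $\mathcal V$ be the set of continuous functions $g:H\to\mathbb R$ with the following property. Given $c\in H$, a compact set $K\subset H$ and $\varepsilon>0$, for every sufficiently small $t>0$ there is a continuous $\tilde g:H\to\mathbb R$ such that
$$|\tilde g-g|\le\varepsilon\ \text{ on }K,\qquad \big(w\mapsto w+t\tilde g(w)c\big)\in\mathcal T_a. \tag{2.5}$$

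**Lemma 2.6.** *The following statements hold.*

(a) *$\mathcal V$ is a closed linear space containing the constants and every $s_\gamma$.*

(b) *If $g\in\mathcal V$, then $g\circ U\in\mathcal V$ whenever $U$ is a translation, a dilation, or a linear isomorphism with $U,U^{-1}\in\mathcal T_a$.*

(c) *If $v=\sum_{j=1}^mg_jc_j$ is Lipschitz, where $g_j\in\mathcal V$ and $c_j\in H$, then the time-one mapping of $\dot w=v(w)$ belongs to $\mathcal T_a$.*

*Proof.* (a) Closedness follows from the definition. So does stability under scalar multiples, since $c$ is arbitrary. Translations give the constants. With $b=-tc$, the second mapping in (2.4) is
$$w\mapsto w+t\big[s_\gamma(w)+\xi_{-tc}(w+ts_\gamma(w)c)\big]c.$$
As $\|\xi_{-tc}\|\to0$, we get $s_\gamma\in\mathcal V$.

Now let $g_1,\dots,g_m\in\mathcal V$ and $c_1,\dots,c_m\in H$. Apply (2.5) to each pair $(g_j,c_j)$, with $\varepsilon/2$ and the compact set $K+\sum_j[-1,1]c_j$, and compose the resulting mappings. For small $t$ and $w\in K$, all intermediate points stay in this compact set and within $O(t)$ of $w$. By uniform continuity, for all small $t$ the composition has the form
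$$w\mapsto w+t\sum_{j=1}^m\tilde g_j(w)c_j,\qquad|\tilde g_j-g_j|\le\varepsilon\text{ on }K. \tag{2.6}$$
Taking $m=2$ and $c_1=c_2$ shows that $\mathcal V$ is stable under addition.

(b) In each case $U^{-1}\mathcal T_aU\subset\mathcal T_a$. If $U_0$ is the linear part of $U$, this conjugation turns $w\mapsto w+t\tilde g(w)U_0c$ into $w\mapsto w+t\tilde g(Uw)c$.

(c) Let $\Phi_t$ be the flow of $v$, let $\kappa$ be a Lipschitz constant of $v$, and let $Y=\operatorname{span}\{c_j\}$, with closed unit ball $B_Y$. For compact $K$, the set
$$K'=\{\Phi_t(w):w\in K,\ 0\le t\le1\}+B_Y$$
is compact. Let $0<\varepsilon<e^{-\kappa}$. By (2.6), for large $n$ there is $F\in\mathcal T_a$ such that $F-I$ takes values in $Y$ and $\|F-\Phi_{1/n}\|\le\varepsilon/n$ on $K'$.

For $w\in K$, the error $d_k=F^kw-\Phi_{k/n}(w)$ lies in $Y$. As long as $F^kw\in K'$, we have
$$\|d_{k+1}\|\le e^{\kappa/n}\|d_k\|+\varepsilon/n.$$
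By induction, $\|d_k\|\le\varepsilon e^\kappa<1$ and $F^kw\in K'$ for all $k\le n$. Thus $\|F^n-\Phi_1\|\le\varepsilon e^\kappa$ on $K$. Since $\mathcal T_a$ is closed, $\Phi_1\in\mathcal T_a$. □

Put
$$X_0=\{a\in X:\text{the function }u\mapsto\langle J^{-1}u,a\rangle\text{ is linear}\}.$$
This is a closed subspace of $X$. If $X_0=X$, then $J^{-1}$ is linear and $E$ is a Hilbert space. So, in a non-Hilbert space, the unit vectors outside $X_0$ are dense in the unit sphere of $X$.

**Lemma 2.7.** *If $a\notin X_0$, then $g(w)=\int_0^1s_\gamma(w)\,d\gamma$ belongs to $\mathcal V$, is Fréchet differentiable, satisfies $|g(w)|\le2\|w\|+2$, and is not affine.*

*Proof.* The Riemann sums converge uniformly on compact sets, so $g\in\mathcal V$. The bound follows from Lemma 2.4(b). Let
$$k(\gamma,w)=\max_t\{\gamma t-h(w+ta)\}.$$
As a function of $\gamma$, it is convex with continuous subgradient $s_\gamma(w)$. Hence $\partial_\gamma k=s_\gamma$ and $g=k(1,\cdot)-k(0,\cdot)$.

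For fixed $\gamma$, the function $m=-k(\gamma,\cdot)$ is convex. Keeping $t=s_\gamma(w)$ fixed gives
$$m(w+z)\le m(w)+\langle J^{-1}\pi_{a,\gamma}(w),z\rangle+o(\|z\|).$$
The same estimate for $-z$, together with $m(w+z)\ge2m(w)-m(w-z)$, gives the reverse inequality. Thus $m$, and hence $g$, is Fréchet differentiable.

Suppose that $g=\alpha+\ell$ with $\ell$ linear. Since $k(\lambda\gamma,\lambda w)=\lambda^2k(\gamma,w)$, for $\gamma\ne0$ we have
$$k(\gamma,w)-k(0,w)=\gamma^2g(w/\gamma)=\alpha\gamma^2+\gamma\ell(w).$$
Differentiating and using $s_\gamma(0)=\gamma$, we obtain $s_\gamma(w)=\gamma+\ell(w)$. This says that $\langle J^{-1}(w+ta),a\rangle=t-\ell(w)$ for all $w\in H$ and $t\in\mathbb R$. So $a\in X_0$, a contradiction. □

The next lemma is the main step.

**Lemma 2.8.** *If $a\notin X_0$, then $\mathcal V$ contains every continuous real function on $H$. Consequently, $\mathcal T_a$ contains the time-one mapping of every Lipschitz vector field on $H$ with values in a finite-dimensional subspace.*

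*Proof.* Let $g$ be as in Lemma 2.7 and put $\Lambda=\mathcal V\cap H^*$, a norm closed subspace of $H^*$. Each derivative $g'(w_0)$ is the limit of $w\mapsto(g(w_0+\lambda w)-g(w_0))/\lambda$ as $\lambda\to0$, so it belongs to $\Lambda$. Hence $\Lambda\ne\{0\}$. Moreover,
$$I+c\otimes\ell\in\mathcal T_a\quad\text{if }\ell\in\Lambda,\ c\in H,\ 1+\ell(c)>0. \tag{2.7}$$
Indeed, this is the time-one mapping of the field $\beta\ell(w)c$, where $\beta=\log(1+\ell(c))/\ell(c)$, or $\beta=1$ if $\ell(c)=0$.

First we show that $\Lambda=H^*$. Fix $0\ne\ell\in\Lambda$. Let $b\in H$ satisfy $\ell(b)\ne0$ and $\delta:=1-\xi_b(b)>0$, and write $\xi=\xi_b$. We claim that $\xi\in\Lambda$. We may assume that $\xi$ and $\ell$ are linearly independent, and so choose $c\in H$ with
$$\ell(c)=-1-\delta,\qquad\xi(c)=\frac{1+\delta^2}{\ell(b)}.$$
Let $R=I-b\otimes\xi+c\otimes\ell$. Then
$$Rb=\delta b+\ell(b)c,\qquad Rc=-\xi(c)b-\delta c,$$
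so $R^2b=-b$ and $R^2c=-c$. The range of $R-I$ lies in $\operatorname{span}\{b,c\}$. Therefore $(R^2+I)(R-I)=0$, and $R^4=I$.

On the other hand,
$$R=L_b(I+c'\otimes\ell),\qquad c'=c+\frac{\xi(c)}{\delta}b,\qquad1+\ell(c')=\frac1\delta>0.$$
By (2.4) and (2.7), both $R$ and $R^{-1}=R^3$ belong to $\mathcal T_a$. Lemma 2.6(b) gives $\ell\circ R=-\delta\ell-\ell(b)\xi\in\Lambda$, which proves the claim. By continuity, $\xi_b\in\Lambda$ for all $b$ near $0$.

Any $\eta\in H^*$ is the restriction to $H$ of some $z\in E$. As $t\downarrow0$, we have $u_t:=J(x_a+tz)\to a$. Thus $u_t/\langle x_a,u_t\rangle=a+b_t$ with $b_t\in H$ and $b_t\to0$. For small $t$, the vector $x_{a+b_t}$ is a positive multiple of $x_a+tz$. Hence $\xi_{b_t}$ is a positive multiple of $\eta$, and $\eta\in\Lambda$.

Next we obtain the nonlinear functions. Choose $w_0,d\in H$ such that $\theta(t)=g(w_0+td)$ is not affine. Since $\theta$ grows at most linearly, it is not a polynomial. Let $0\neq\ell\in H^*$ satisfy $\ell(d)\ge0$. For $\varepsilon>0$, the operator $I+\varepsilon^{-1}d\otimes\ell$ and its inverse are both covered by (2.7). By Lemma 2.6(b), the function
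$$w\mapsto g(w_0+\varepsilon w+\ell(w)d)$$
belongs to $\mathcal V$. Letting $\varepsilon\to0$ gives $\theta\circ\ell\in\mathcal V$.

Translations and dilations now give $\theta(\lambda\ell+\mu)\in\mathcal V$ for all $\lambda,\mu$. Lemma 2.3 yields $e^{\ell},e^{-\ell}\in\mathcal V$. So $e^\ell\in\mathcal V$ for every $\ell\in H^*$. These functions span an algebra that contains the constants and separates points. The Stone-Weierstrass theorem and Lemma 2.6(c) finish the proof. □

**Lemma 2.9.** *Suppose that $E$ is finite dimensional and is not a Hilbert space.*

(a) *For every unit vector $a$, $\mathcal T_a$ contains all orientation-preserving $C^\infty$ diffeomorphisms of $H_a$.*

(b) *If $\dim E=2$, $a\notin X_0$, and $H_a$ is identified with $\mathbb R$, then there are $f\in\mathcal T_a$ and $\sigma\in\{-1,1\}$ with $\sigma f(0)\ge3$ and $\sigma f(\pm1)\le-3$.*

*Proof.* (a) First let $a\notin X_0$. Such a diffeomorphism $G$ is smoothly isotopic to the identity: use translations, the mappings $(G(tw)-G(0))/t$, and connectedness of the group of matrices with positive determinant. Given a compact set, cut off the time-dependent field of the isotopy outside a neighborhood of the trajectories of that set. Freezing the field on short time intervals approximates $G$ on the set by products of flows of Lipschitz fields. Lemma 2.8 gives $G\in\mathcal T_a$.

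For general $a$, take unit vectors $a_n\notin X_0$ with $a_n\to a$. For large $n$, $V_n=P_{a_n}|_{H_a}$ is an isomorphism onto $H_{a_n}$, and $V_n^{-1}P_{a_n}$ is the projection onto $H_a$ along $a_n$. The mappings $V_nGV_n^{-1}P_{a_n}$ belong to $\mathcal T$ and converge to $GP_a$.

(b) By Lemma 2.7, some $s_\gamma$ is not affine. Choose $t_1<t_2<t_3$ such that its chord slopes $m_1$ on $[t_1,t_2]$ and $m_2$ on $[t_2,t_3]$ differ. For $b$ in a nonempty open interval, $1-bm_1$ and $1-bm_2$ have opposite signs.

The operator $L_b$ is multiplication by $1-\xi_b(b)=\langle x_{a+b},a\rangle$. This vanishes for at most one $b$, because $J$ maps the line $\ker a$ onto a line through the origin. So, for suitable $b$, the value of the second mapping in (2.4) at $t_2$ is strictly above, or strictly below, both of its values at $t_1$ and $t_3$. Precede this mapping by an increasing diffeomorphism taking $-1,0,1$ to $t_1,t_2,t_3$, and follow it by a suitable increasing affine mapping. By (a), the result belongs to $\mathcal T_a$. □

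## 3. Main Results

**Theorem 3.1.** *Let $E$ be an infinite-dimensional Banach space that satisfies (S) and is not a Hilbert space. Let $T:E\to E$ be continuous, $K\subset E$ compact, and $\varepsilon>0$. Then there are hyperplanes $M_1,\dots,M_m$ with $\bigcap_iM_i\ne\emptyset$ such that*
$$\|\Pi_{M_m}\cdots\Pi_{M_1}x-Tx\|<\varepsilon,\quad\forall x\in K. \tag{3.1}$$

*Proof.* First we prove that $\mathcal T_a=\mathcal C(H)$ for each unit vector $a\notin X_0$, where $H=H_a$. Let $F\in\mathcal C(H)$ and let $Q\subset H$ be compact. By a partition of unity and the Stone-Weierstrass theorem, $F-I$ can be approximated uniformly on $Q$ by a field
$$v(w)=\sum_{j=1}^N\cos(\ell_j(w)+\beta_j)\,c_j,\qquad\ell_j\in H^*,\ \beta_j\in\mathbb R,\ c_j\in H. \tag{3.2}$$

We modify $v$ so that $\ell_i(c_j)=0$ for all $i,j$. The closed absolutely convex hull $B$ of $Q$ is compact. The sum of $\operatorname{span}B$ and any finite-dimensional subspace is a countable union of compact sets, so it has empty interior by Baire's theorem. After arbitrarily small changes, we may therefore assume that the $c_j$ are linearly independent modulo $\operatorname{span}B$.

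For any $n$, separate $c_j$ from the closed absolutely convex set $nB+\operatorname{span}\{c_i:i\ne j\}$. This gives $\eta_j\in H^*$ with $\eta_j(c_i)=\delta_{ij}$ and $|\eta_j|\le1/n$ on $B$. Replace each $\ell_i$ by
$$\ell_i-\sum_j\ell_i(c_j)\eta_j.$$
For large $n$, this changes $v$ as little as we wish on $Q$, and now $\ell_i(c_j)=0$.

The new field $v$ is Lipschitz and is constant along its own trajectories. Its time-one mapping is therefore $I+v$, which belongs to $\mathcal T_a$ by Lemma 2.8. It follows that $F\in\mathcal T_a$.

Next we prove that $\mathcal T=\mathcal C(X)$. Let $F\in\mathcal C(X)$, let $Q\subset X$ be compact, and let $\delta>0$. Choose a unit vector $x\in E$ annihilating a finite $\delta$-net of $Q\cup F(Q)$. For a unit vector $a\notin X_0$ sufficiently close to $Jx$, we have $\|P_au-u\|\le2\delta$ on $Q\cup F(Q)$. By the first step, $P_aFP_a\in\mathcal T$. Since $\|P_a\|\le2$,
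$$\|P_aFP_au-Fu\|\le2\|FP_au-Fu\|+2\delta,\quad u\in Q.$$
The right side tends to zero with $\delta$, uniformly on the compact set $Q$. Hence $F\in\mathcal T$.

Now we prove that $I\in\mathcal S$. Given a compact set $Q\subset X$, choose unit vectors $a_n\in X$ annihilating a finite $1/n$-net of $J^{-1}Q$. Suppose that $u_n\in Q$ and $u_n\to u$, possibly along a subsequence. Put $v_n=\pi_{a_n,0}(u_n)=u_n+t_na_n$. By (2.1) and Lemma 2.4(b), $\|v_n\|\le\|u_n\|$ and $\{t_n\}$ is bounded. Since $\langle J^{-1}u,a_n\rangle\to0$, we have $\langle J^{-1}u,v_n\rangle\to\|u\|^2$. Lemma 2.2 gives $v_n\to u$. By compactness, $\pi_{a_n,0}\to I$ uniformly on $Q$.

Finally, $I\in\mathcal S$ and (2.3) give $\mathcal S=\mathcal T=\mathcal C(X)$. Conjugating by the homeomorphism $J$ and using Lemma 2.4(a), we obtain (3.1) for some hyperplanes $M(a_i,\gamma_i)$. By Lemma 2.4(b), (3.1) persists under small changes of the $a_i$. Since $\dim X=\infty$, we can make the $a_i$ linearly independent, and then the hyperplanes have a common point. □

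In a Hilbert space, the nonexpansive mappings form a closed semigroup containing all resolvents. Theorem 3.1 rules out any counterpart of this class.

**Corollary 3.2.** *Let $E$ be as in Theorem 3.1, and fix $r>0$ and $\alpha\in(0,1]$. Let $\mathcal A\subset\mathcal C(E)$ be closed and stable under composition. Then $\mathcal A=\mathcal C(E)$ if $\mathcal A$ contains any one of the following families:*

(a) *the generalized projections onto closed half-spaces;*

(b) *the mappings $J^{-1}((1-\alpha)J+\alpha J\Pi_M)$, where $M$ is a hyperplane;*

(c) *the resolvents $T_r$, with $C=E$, of the bifunctions $f(x,y)=(\langle x,a\rangle-\gamma)\langle y-x,a\rangle$, where $a\in E^*$ and $\gamma\in\mathbb R$.*

*Proof.* It suffices to show that $\Pi_M\in\mathcal A$ for each $M=M(a,\gamma)$. In case (a), $\Pi_M$ is the product of the generalized projections onto the two half-spaces bounded by $M$. In case (b), the $n$th power of the given mapping is conjugate under $J$ to
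$$u\mapsto u+(1-(1-\alpha)^n)s_{a,\gamma}(u)a,$$
which converges to $\pi_{a,\gamma}$.

In case (c), use the bifunction for $(\sqrt n\,a,\sqrt n\,\gamma)$. Its resolvent is conjugate to $u\mapsto u+ta$, where
$$\langle J^{-1}(u+ta),a\rangle=\gamma-\frac{t}{rn}.$$
The solution $t$ lies between $0$ and $s_{a,\gamma}(u)$, and it equals $s_{a,\gamma-t/(rn)}(u)$. By Lemma 2.4(b), it converges to $s_{a,\gamma}(u)$ uniformly on compact sets. □

In finite dimensions, any limit of products of generalized projections onto hyperplanes still has its range in a hyperplane. We have the following version of Theorem 3.1. Note that, for $M=M(a,\gamma)$, the mapping $\chi(x)=Jx+\mathbb Ra$ is a homeomorphism of $M$ onto $E^*/\mathbb Ra$ by Lemma 2.4.

**Theorem 3.3.** *Let $E$ be a finite-dimensional, smooth and strictly convex space that is not a Hilbert space.*

(a) *For each hyperplane $M=M(a,\gamma)$ and each orientation-preserving $C^\infty$ diffeomorphism $G$ of $E^*/\mathbb Ra$, the mapping $\chi^{-1}G\chi\Pi_M$ is a limit of finite products of generalized projections onto hyperplanes.*

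(b) *Let $x_1,\dots,x_N$ be distinct, and let $y_1,\dots,y_N$ lie in one hyperplane. Suppose that $\dim E\ge3$ or $N=2$. Then for every $\varepsilon>0$ there is such a product $S$ with $\|Sx_i-y_i\|<\varepsilon$ for all $i$.*

*Proof.* (a) Normalize $a$ and identify $E^*/\mathbb Ra$ with $H_a$. The given mapping is conjugate under $J$ to $\pi_{a,\gamma}GP_a$, which belongs to $\mathcal S$ by Lemma 2.9(a) and (2.3).

(b) Let $y_i\in M(b,\gamma)$ for all $i$. Choose a unit vector $a\notin X_0$ that is parallel to no $Jx_i-Jx_j$ with $i\neq j$, and satisfies $\langle x_a,b\rangle\ne0$. The points $w_i=P_aJx_i$ are distinct. Since $X=H_a\oplus\mathbb Rb$, there are $z_i\in H_a$ with $\pi_{b,\gamma}(z_i)=Jy_i$. Choose distinct $z_i'\in H_a$ arbitrarily close to $z_i$.

There is $G\in\mathcal T_a$ with $Gw_i=z_i'$ for all $i$. If $\dim H_a\ge2$, an orientation-preserving diffeomorphism does this. If $\dim H_a=1$ and $N=2$, use increasing affine mappings and, when the order must be reversed, the nonmonotone mapping of Lemma 2.9(b). Now $\pi_{b,\gamma}GP_a\in\mathcal S$ sends each $Jx_i$ as close to $Jy_i$ as we wish. □

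We turn to the iteration of one fixed product.

**Theorem 3.4.** *Let $E$ be a Banach space, of any dimension, that satisfies (S) and is not a Hilbert space. Then there are nonempty compact convex sets $C_1,\dots,C_m$ and disjoint compact sets $K_0,K_1$ such that $T=\Pi_{C_m}\cdots\Pi_{C_1}$ has the following properties:*

(a) *for every sequence $\{\omega_n\}_{n\ge0}$ in $\{0,1\}$, some $x$ satisfies $T^nx\in K_{\omega_n}$ for all $n\ge0$;*

(b) *for every $n\ge1$, $T$ has a periodic point of least period $n$.*

*The same holds with hyperplanes in place of the compact convex sets $C_i$.*

*Proof.* Choose a two-dimensional subspace $Y\subset X$ on which the parallelogram law fails. It is smooth and strictly convex. For $0\ne a\in Y$, the mapping $\pi_{a,\gamma}$ leaves $Y$ invariant, and its restriction is the mapping (2.1) for the normed space $Y$. So we may apply Section 2 to the space $Y^*$, whose dual is $Y$. Every finite product obtained in this way is the restriction of a product on $X$.

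Working in $Y$, take $a$, $H_a\cong\mathbb R$ and $f$ as in Lemma 2.9(b). Choose $\rho\in(0,1)$ with $|f(\pm\rho)-f(0)|<1$, and put $I_0=[-1,-\rho]$ and $I_1=[\rho,1]$.

Let $\pi=\pi_{a,0}$. It maps $H_a$ homeomorphically onto $\Gamma=\pi(Y)$, with inverse $P_a|_\Gamma$. Since $\pi fP_a\in\mathcal S$, there is a finite product $S$ such that $\tilde f=P_aS\pi|_{H_a}$ satisfies $|\tilde f-f|<1$ on $[-1,1]$. The product $\pi S$ leaves $\Gamma$ invariant and is conjugate there to $\tilde f$. By the intermediate value theorem,
$$\tilde f(I_j)\supset[-1,1]\supset I_0\cup I_1,\quad j=0,1. \tag{3.3}$$

We now use the standard interval covering argument [16]. By (3.3), each word $\omega_0,\dots,\omega_{n-1}$ has a compact interval $Q$ with $\tilde f^k(Q)\subset I_{\omega_k}$ for $0\le k<n$ and $\tilde f^n(Q)\supset[-1,1]$. Compactness gives a point with any prescribed infinite itinerary. Also, $\tilde f^n$ has a fixed point in $Q$, and for the word $0,\dots,0,1$ its least period is $n$.

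Extend $\pi S$ to $X$ and conjugate by $J$. We obtain hyperplanes $M_1,\dots,M_m$ of $E$ for which (a) and (b) hold with $K_j=J^{-1}\pi(I_j)$. All the orbits constructed stay in $K=K_0\cup K_1$.

Finally, let $C_i$ be the closed convex hull of $\Pi_{M_i}\cdots\Pi_{M_1}(K)$. It is a compact convex subset of $M_i$, and $\Pi_{C_i}z=\Pi_{M_i}z$ whenever $\Pi_{M_i}z\in C_i$. Hence the two products agree on $K$. □

**Corollary 3.5.** *For a Banach space $E$ satisfying (S), the following are equivalent.*

(1) *$E$ is a Hilbert space.*

(2) *Every resolvent $T_r:E\to C$ defined by (1.3) is $\phi$-nonexpansive.*

(3) *There is a lower semicontinuous $\psi:E\times E\to\mathbb R$, not constant on $\{(x,y):x\ne y\}$, such that $\psi(\Pi_Mx,\Pi_My)\le\psi(x,y)$ for all $x,y\in E$ and all hyperplanes $M$.*

(4) *For every finite family of nonempty compact convex sets $C_1,\dots,C_m$ and every $x\in E$, the sequence $\{(\Pi_{C_m}\cdots\Pi_{C_1})^nx\}$ converges weakly.*

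*Proof.* Resolvents in a Hilbert space are nonexpansive, so (1) implies (2). Taking $f=0$ and $\psi=\phi$ shows that (2) implies (3).

Suppose that $E$ is not a Hilbert space, and let $\psi$ be lower semicontinuous and satisfy the inequality in (3). Let $x\ne y$ and $x'\ne y'$. Since $\dim E\ge2$, the points $x',y'$ lie in a hyperplane. By Theorem 3.1 or Theorem 3.3(b), there are products $S_n$ of generalized projections onto hyperplanes with $S_nx\to x'$ and $S_ny\to y'$. Hence
$$\psi(x',y')\le\liminf_{n\to\infty}\psi(S_nx,S_ny)\le\psi(x,y).$$
Interchanging the two pairs shows that $\psi$ is constant off the diagonal. Thus (3) implies (1).

The implication from (1) to (4) is the limit cycle theorem of [11], and its converse follows from Theorem 3.4(b). □

*Remark 3.6.* These results are compatible with the convergence theorems in [4–6], which use the function $\phi(p,\cdot)$ of a fixed common solution $p$. In Theorem 3.1, the common point depends on $T$, $K$ and $\varepsilon$. In Theorem 3.4, the sets have no common point. Corollary 3.5 shows that, in a non-Hilbert space satisfying (S), this dependence on a solution cannot be removed by finding a better lower semicontinuous distance for which all resolvents are nonexpansive. Our proofs give no bound on the number of factors.
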